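# Approximate Inference in Bayesian Networks: Nearly Tight Complexity Bounds for Every Graph of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of exact inference on a given graph is governed by its tree-width. We prove the corresponding statement for approximate inference in networks without extreme probabilities. Let $\tau(G,\delta)$ be the expected tree-width of the moralization of $G$ after each node loses its incoming arcs with probability $\delta$. For every directed acyclic graph $G$ of bounded degree with $n$ nodes, approximate inference from noisy observations with local variance bound $B$ takes time exponential in $\tau(G,1/B)$. The upper and lower bounds agree up to polylogarithmic factors in the exponent and a factor $n^{o(1)}$ in $B$. The algorithm is deterministic. The lower bound holds for all algorithms, assuming the non-uniform Exponential Time Hypothesis. Consequently, for every class of such graphs we identify the sharp threshold in $B$ at which approximate inference stops being possible in quasi-polynomial time. The main tool is a theorem on routing through randomly failing vertices with polylogarithmic overhead.

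*Keywords:* Approximate Inference, Bayesian Networks, Tree-width, Percolation, Lower Bounds, Fault-tolerant Routing.

## 1. Introduction

Exact inference in Bayesian networks is understood graph by graph. Small tree-width makes it easy [21], and large tree-width makes it hard however the graph is chosen [5, 6, 20]. Kwisthout [19] asked which constraints play this role for *approximate* inference. One parameter in his analysis is the local variance bound $B$ of Dagum and Luby [9], which excludes extreme probabilities. Bounding $B$ helps if few variables are observed, but does not remove the worst-case hardness by itself. It is therefore natural to ask on which graphs, and for which $B$, approximation is hard.

Existing lower bounds do not answer this question. The reductions that apply to every graph copy values along long paths, using deterministic or nearly deterministic tables. With local variance bound $B$, a value is forgotten after about $B$ steps. The sharp thresholds known for spin systems [28, 29] concern the hardest graphs of a given degree, rather than a prescribed graph.

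In this paper we answer the question for graphs of bounded degree. Suppose that $B$, the cardinalities and the inverse error are at most polynomial in the number $n$ of nodes. We show that the time needed for approximate inference over $G$ satisfies

$$
\frac{\tau\big(G,\,n^{o(1)}/B\big)}{(\log n)^{O(1)}}-O(\log n)\;\le\;\log(\text{time})\;\le\;O(\log^2 n)\cdot\Big(1+\tau\big(G,\,\tfrac{c}{B\log n}\big)\Big).
$$

Here $c>0$ is a constant, and the lower bound assumes the non-uniform Exponential Time Hypothesis. The upper bound comes from discarding the part of the network that is unlikely to affect the query and solving the rest exactly. So, within the stated precision, no sampling or variational method improves on this procedure on any graph.

Our main contribution is the lower bound. It requires replacing paths by redundant *wires* that survive random failures, are fixed before the failures are known, and overlap little. We construct such wires in every bounded-degree graph whose tree-width survives percolation, losing only a polylogarithmic factor (Theorem 3.6). This precision is what locates the boundary of quasi-polynomial time. Earlier work treats minors of damaged grids [14], hardness of percolated worst-case instances [2], and covers of the edges by short cycles with low congestion [26]. None of these supplies such wires. We also use a cutset counting argument of Easo, Severo and Tassion [12]; other borrowed techniques are credited where they occur.

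Section 2 fixes notation and lists the known results we need. Section 3 develops the theory of $\tau$ and proves the routing theorem. Sections 4.1 and 4.2 contain the algorithm and the lower bound, and Section 4.3 derives the threshold. Section 5 discusses what remains open.

## 2. Preliminaries

Logarithms are binary and $\ell=\lceil\log n\rceil$. Degree bounds are constants, on which other constants may depend. We assume throughout that $n$ is sufficiently large.

### 2.1. Bayesian networks

A Bayesian network $\mathcal B$ consists of a directed acyclic graph (DAG) and a conditional probability table (CPT) for each node. The product of the tables is the joint distribution. The *family* $F_v$ consists of $v$ and its parents, and the *moralization* is the undirected graph that turns each family into a clique. We write $\Delta$ for the maximum total degree of the DAG and $q\ge2$ for a bound on the cardinalities. The network has *local variance bound* $B\ge2$ if in each CPT the largest entry is at most $B$ times the smallest.

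A *network over $G$* is a network whose DAG is obtained from $G$ by giving each node at most two new leaf children, each with that node as its only parent. These leaves represent noisy observations, as in a hidden Markov model.

### 2.2. Approximation

We consider the following two problems from [19].

AA-CPROB
**Input:** A network $\mathcal B$, assignments $\mathbf h$ and $\mathbf e$ to disjoint sets of variables, and $\epsilon\in(0,1)$.
**Output:** A number within $\epsilon$ of $\Pr(\mathbf h\mid\mathbf e)$.

RA-CPROB
**Input:** The same.
**Output:** A number within $\epsilon\Pr(\mathbf h\mid\mathbf e)$ of $\Pr(\mathbf h\mid\mathbf e)$.

A solution to the second problem also solves the first. Our algorithm is for the second and our lower bound is for the first.

### 2.3. Complexity theory

As in [5], our reductions use advice that depends on the graph. We use the following form of the *non-uniform Exponential Time Hypothesis* (ETH): for some $c>0$ and all large $m$, no circuit of size $2^{cm}$ decides satisfiability of 3CNF formulas with $m$ clauses. Circuit lower bounds also apply to randomized algorithms.

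Dinur's quasi-linear PCP theorem [10] and the linear-size reductions of [25] give the following.

**Fact 2.1.** There are constants $D$ and $\gamma_0>0$ and a polynomial-time reduction as follows. A 3CNF formula with $m$ clauses is mapped to a number $z$ and a loopless multigraph with $N\le m(\log m)^{O(1)}$ vertices, all of degree between $1$ and $D$. The maximum cut is at least $z$ if the formula is satisfiable, and at most $z-\gamma_0N$ otherwise.

### 2.4. Graphs and probability

We write $\mathrm{tw}$ for tree-width, taken to be $0$ for the empty graph, and $\partial U$ for the set of edges leaving $U$. A vertex set $X$ is *well-linked* if any two subsets of $X$ of the same size $s$ are joined by $s$ vertex-disjoint paths. We use these facts.

* **(G1)** A graph of tree-width at least $k-1$ has a well-linked set of size $k$ [17].
* **(G2)** For any vertex set $X$, one can delete at most $\mathrm{tw}+1$ vertices so that each component contains at most $|X|/2$ vertices of $X$ [17].
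* **(G3)** Let $X$ be a well-linked set of size $k$ in a bounded-degree graph with at most $n$ vertices. There are paths $P_{xy}$ from $x$ to $y$, for $(x,y)\in X^2$, with each vertex on $O(k\ell)$ of them. This is the Leighton–Rao theorem [22] followed by randomized rounding.
* **(G4)** A $2s$-edge-connected multigraph has $s$ edge-disjoint spanning trees [23].
* **(G5)** For an absolute constant $d_0$ and every $s$, some multigraph on $s$ vertices has degree at most $d_0$ and satisfies $|\partial A|\ge\min(|A|,s-|A|)$ for all $A$ [18].

Call a vertex set $C$ a *$g$-expander* if every $A\subseteq C$ with $|A|\le|C|/2$ has at least $g|A|/(100\ell)$ edges to $C\setminus A$. The next lemma is standard; routing by random walks goes back to [4].

**Lemma 2.2.** *There is $L=O(\ell^3)$, independent of $g$, such that the following hold in every multigraph with $N\le n^2$ vertices, at most $n^2$ edges, and degree at most $(d_0+1)g$.*

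*(a) The vertices can be partitioned into $g$-expanders with at most $gN/50$ edges between different parts.*

*(b) Suppose that each vertex of a $g$-expander occurs at most $rg$ times in a list of pairs of its vertices, where $r\ge1$. The pairs can be joined inside the expander by paths of length at most $L$, with each edge on at most $rL$ paths.*

*Proof.* (a) Split recursively along violating cuts, charging each cut to its smaller side. A vertex pays at most $g/(100\ell)$, at most $2\ell$ times.

(b) On the expander $C$, consider the walk that takes each incident edge with probability $1/(2(d_0+1)g)$ and otherwise stays put. It is symmetric and lazy, with conductance $\Omega(1/\ell)$. By Cheeger's inequality, all $t$-step transition probabilities are at least $1/(2|C|)$ for some $t=O(\ell^3)$.

For each pair choose a uniform $w\in C$, and run from each end a $t$-step walk conditioned to finish at $w$. The law of each such walk is at most twice that of an unconditioned walk. By symmetry of the transition matrix, each edge has expected load $O(rt)$. The pairs are independent, so a Chernoff bound gives load $O(rt)$ on all edges simultaneously. Shorten the walks to paths. □

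We also use three probabilistic facts. Increasing events of independent bits are positively correlated (Harris' inequality [16]). A random set that contains each element with conditional probability at most $\delta$, given the status of all others, is stochastically dominated by an independent sample of rate $\delta$. Finally, if each of a set of independent variables affects at most $\kappa$ of the nonnegative functions $g_i$, then $\mathbb E\prod_i g_i\le\prod_i(\mathbb E g_i^\kappa)^{1/\kappa}$ (Finner's inequality [15]).

## 3. Percolated tree-width analysis

*Percolation at rate $\delta$* declares each vertex *closed* independently with probability $\delta$, and *open* otherwise. We write $u\leftrightarrow v$ if some path from $u$ to $v$ has all its vertices open, including its ends. A *cluster* is a component of the open subgraph.

**Definition 3.1** (percolated tree-width)**.** Percolate a DAG $G$ at rate $\delta$ and delete all arcs entering closed nodes. The expected tree-width of the moralization of the result is $\tau(G,\delta)$.

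This quantity is nonincreasing in $\delta$. Adding leaves increases it by at most one.

**Example 1.** *Orient a cubic expander acyclically and replace every arc by a directed path of length $\Theta(n^a)$, where $0<a<1$ and $n$ is the resulting number of nodes. The tree-width is $\Theta(n^{1-a})$. If $\beta<a$, then at rate $n^{-\beta}$ all paths are cut with overwhelming probability, and $\tau=O(1)$. If $\beta>a$, only a vanishing fraction are cut, and $\tau=\Theta(n^{1-a})$.*

The *family graph* $\Gamma(G)$ has the nodes of $G$ as vertices, with distinct $u,v$ adjacent if $F_u\cap F_v\neq\emptyset$. It has bounded degree. Let $\omega$ be the set of open nodes and $M_\omega$ the moralization in Definition 3.1. Then

$$
\frac{1}{\Delta+1}\le\frac{\mathrm{tw}(M_\omega)+1}{\mathrm{tw}(\Gamma(G)[\omega])+1}\le\Delta+1. \tag{1}
$$

Indeed, a tree decomposition of $\Gamma(G)[\omega]$ gives one of $M_\omega$ when each node is replaced by its family. Conversely, replace each variable by the open nodes whose families contain it.

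For an event $\mathcal A$ that is increasing in the open set and an integer $r\ge1$, we have

$$
\Pr\nolimits_{\delta/r}(\mathcal A)\ge\Pr\nolimits_\delta(\mathcal A)^{1/r}. \tag{2}
$$

To see this, take $r$ independent closed sets of rate $\delta/r$. Their union has rate at most $\delta$, and if $\mathcal A$ survives the union, it survives each of them.

### 3.1. Cohesive subgraphs

**Definition 3.2.** A graph is *$\delta$-cohesive* if $\Pr_\delta(u\leftrightarrow v)\ge1/2$ for all vertices $u,v$.

Given a vertex $o$ and $\delta,\theta\le1/2$, start with $U=\{o\}$. While some $w\notin U$ satisfies $\Pr_\delta(o\leftrightarrow w\text{ inside }U\cup\{w\})\ge\theta$, add it to $U$. Call the final set the *horizon* of $o$.

**Lemma 3.3.** *Throughout this process, $U$ induces a $\delta/\lceil2\log(1/\theta)\rceil$-cohesive graph. In an $n$-vertex graph, the cluster of $o$ leaves the horizon with probability at most $n\theta$.*

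*Proof.* Each vertex of $U$ is joined to $o$ inside $U$ with probability at least $\theta$. By Harris' inequality, each pair is joined with probability at least $\theta^2$; now apply (2). For the second claim, take a union bound over the first vertex outside the horizon on an open path from $o$. □

### 3.2. Counting cuts

Let $Z$ be a set of *terminals*, which are never closed. A set $\Pi$ of nonterminals is *essential* if, after deleting $\Pi$, each vertex of $\Pi$ has neighbors in two different components that meet $Z$.

Deleting a set $R$ of nonterminals partitions $Z$ by connectivity. The same partition is obtained by deleting some essential subset of $R$: any minimal subset that gives this partition is essential.

The next proof adapts the argument of Easo, Severo and Tassion [12] to vertex cuts with several terminals.

**Lemma 3.4.** *Suppose that a graph has degree at most $d$ and that $\Pr_\delta(v\leftrightarrow Z)\ge1/2$ for all $v$. The number of essential sets of size $j\ge1$ is at most*
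$$\big(28(d+1+|Z|/j)/\delta\big)^j.$$

*Proof.* First consider a connected graph with a set $Y$ to which every vertex is joined with probability at least $1/2$. We claim that $Y$ lies in one cluster with probability at least $2^{-14|Y|}$.

Choose a maximal sequence $u_1,\dots,u_s$ in which each $u_i$, $i\ge2$, is joined to the set of its predecessors with probability in $[1/8,1/4]$. Every vertex is joined to $\{u_1,\dots,u_s\}$ with probability greater than $1/4$. Otherwise, some vertex for which this fails has a neighbor for which it holds. By Harris' inequality its probability is at least $1/8$, so it extends the sequence.

With probability at least $1/4$, the vertex $u_i$ is joined to $Y$ but to no predecessor. Such vertices lie in distinct clusters meeting $Y$, so $s\le4|Y|$. By Harris' inequality, with probability at least $8^{-s}4^{-|Y|}$ every $u_i$ with $i\ge2$ is joined to a predecessor and every vertex of $Y$ is joined to the sequence. This proves the claim.

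Now let $\Pi$ be essential of size $j$. For each component $C$ of its complement that meets $Z$, let $Y_C$ consist of the terminals and the neighbors of $\Pi$ in $C$. Every open path from $C$ to $Z$ reaches $Y_C$ without leaving $C$, so the claim applies to $C$. Also $\sum_C|Y_C|\le|Z|+dj$.

Let $\mathcal E_\Pi$ be the event that $\Pi$ is closed and each $Y_C$ lies in one cluster of $C$. Put $r=14\lceil d+|Z|/j\rceil$. By (2), at rate $\delta/r$ this event has probability at least $(\delta/r)^j2^{-j}$. On $\mathcal E_\Pi$, the set $\Pi$ consists precisely of the vertices adjacent to two distinct clusters that meet $Z$. The events are therefore disjoint, and there are at most $(2r/\delta)^j$ of them. □

**Lemma 3.5.** *Let $\Gamma$ have bounded degree and $n$ vertices, and let $t(\delta)$ be the expected tree-width of its open subgraph at rate $\delta\le1/2$.*

*(a) If $t(\delta)\ge2$, then $\Gamma$ has a $\delta/(8\ell)$-cohesive induced subgraph of tree-width at least $t(\delta)/2$.*

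*(b) For a constant $c_0>0$ and every $\delta'\le c_0\delta$, every $\delta$-cohesive induced subgraph has tree-width $O((t(\delta')+1)\log(1/\delta'))$.*

*Proof.* (a) With probability at least $1/n$, some cluster has tree-width at least $t(\delta)/2$. For some $o$, the cluster of $o$ has this property with probability at least $n^{-2}$. Apply Lemma 3.3 with $\theta=n^{-4}$. With positive probability the horizon contains such a cluster.

(b) Work inside the cohesive subgraph. Let its tree-width be $k-1$, where we may assume $k>8$, and take a well-linked set $X$ of size $k$. Attach a pendant terminal to each vertex of $X$.

Suppose that the open subgraph at rate $\delta'$ has tree-width at most $s-1$. By (G2), some essential set $\Pi$ with at most $s$ open vertices divides the terminals into classes of size at most $k/2$. These classes can be grouped into two sides of size at least $k/4$, so well-linkedness gives $|\Pi|\ge k/4$. By Lemma 3.4, the probability that such a set exists is at most
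$$
\sum_{j\ge k/4}(O(1)/\delta)^j\,2^j(\delta')^{j-s}\le2^{1-k/4}(\delta')^{-s},
$$
provided $c_0$ is small enough. For $s=(k/4-2)/\log(1/\delta')$ this equals $1/2$. Hence $t(\delta')+1\ge s/2$. □

### 3.3. Reliable routing

In a cohesive graph, every pair is reliably connected when it may use the entire graph. We now show that many pairs can be reliably connected while sharing the graph almost as economically as ordinary paths do.

**Theorem 3.6.** *Let $\Gamma$ be a $\delta$-cohesive graph with at most $n$ vertices, degree at most a constant $d$, and tree-width at least $k-1$. There are a set $X$ of $k$ vertices and vertex sets $W_{xy}\supseteq\{x,y\}$ for $(x,y)\in X^2$, called wires, such that:*

*(a) at rate $\delta/\ell^{90}$, we have $x\leftrightarrow y$ inside $W_{xy}$ with probability at least $1/2$;*

*(b) each vertex belongs to at most $k\ell^{120}$ of the $k^2$ wires.*

The construction has three steps. We first replace large sets with small boundary by small gadgets. We then group the remaining vertices into highly connected hubs. Finally, we protect each edge between hubs by detours. The detours need protection themselves, but this demand decreases geometrically.

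The numbers $f,f_1,f_2,g,Q$ introduced below depend only on $d$ and $\ell$. After them we fix, in order,
$$
K=56Q=O(\ell^{24}),\qquad T=O(gK^2L^2)=O(\ell^{64}),\qquad \delta'=\delta/(3360KT),
$$
where the constant in $T$ is sufficiently large. Percolation is at rate $\delta'\ge\delta/\ell^{90}$. Let $X$ be a well-linked set of size $k$. If $k<2K$, we may take every wire to be the whole graph, so assume $k\ge2K$.

#### 3.3.1. Replacing sets with small boundary

This step uses a minimal contraction of the kind introduced by Chuzhoy [8]. A *port* of a vertex set $S$ is an edge leaving $S$ or an element of $X\cap S$. Each port sits at a vertex of $S$. Let $p(S)$ be the number of ports, and put $f=10d\ell$. Call $S$ *solid* if, whenever it is split into two sides with fewer than $f$ edges between them, one side carries at most $3f$ ports of $S$.

Every set $U$ can be partitioned into connected solid sets with at most $p(U)$ ports each and at most $3p(U)$ in total. To do so, repeatedly split a non-solid set along a violating cut. Both new sets have more than $3f$ ports, and fewer than their parent. The sum of $p(S)-2f$ does not increase, and $p(S)\le3(p(S)-2f)$ for every new set. This bounds the total. Finally split into components, which preserves solidity and the total.

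Among partitions of $\Gamma$ into connected solid *parts* with at most $K$ ports each, choose one minimizing the total number of ports. Singletons give one such partition. By minimality, every union $U$ of parts satisfies

$$
p(U)\le K\quad\Longrightarrow\quad\sum_{\text{parts }S\subseteq U}p(S)\le3p(U). \tag{3}
$$

Define a multigraph $\Gamma_1$ whose vertices are the ports of the parts. An edge of $\Gamma$ between two parts gives two ports; join them by an edge whose *region* consists of their two vertices. On the ports of each part $S$, place a multigraph from (G5), each of whose edges has region $S$.

Thus $\Gamma_1$ has degree at most $d_0+1$ and between $k$ and $O(n)$ vertices. Each vertex of $\Gamma$ lies in the regions of $O(K)$ edges. An edge of $\Gamma_1$ is *alive* if the vertices of its ports are joined by an open path in its region, and *dead* otherwise.

**Claim 1.** *Every vertex set $A$ of $\Gamma_1$ satisfies $|\partial A|\ge\min(|A|,|A^c|,K)/7$.*

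*Proof.* Let $b=|\partial A|$, and assume $b\le K/2$. In each part, move the ports on the minority side of the cut to the majority side. By (G5), at most $b$ ports move and the cut does not grow. We obtain a cut of $\Gamma$ between unions of parts, with at most $b$ edges. Since $X$ is well-linked, one side $U$ has at most $b$ vertices of $X$, so $p(U)\le2b\le K$. By (3), the parts in $U$ have at most $6b$ ports. The corresponding side of the original cut has at most $7b$ vertices. □

**Claim 2.** *There is $f_1=O(\ell^2)$, independent of $K$, with the following property. A fixed set of at most $T$ edges of $\Gamma_1$ contains a dead edge with probability at most $1/10$, and more than $f_1$ dead edges with probability at most $n^{-8}$.*

*Proof.* For a part $S$, attach to $\Gamma[S]$ a pendant terminal for each port. Since $k>K$, there is a vertex outside $S$, and cohesiveness gives the hypothesis of Lemma 3.4 at rate $\delta$. There are thus at most $(56K/\delta)^j$ essential sets of size $j$. One of them is closed with probability at most $(60T)^{-j}$.

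Call $S$ *faulty* if a nonempty essential set or a vertex carrying a port is closed. Parts are faulty independently, each with probability at most $1/(20T)$. In a part that is not faulty, all ports sit in one cluster of $\Gamma[S]$. The given edges touch at most $2T$ parts, which proves the first assertion.

Except with probability $n^{-8}$, fewer than $10\ell$ of these parts are faulty and no part has a closed essential set of size at least $10\ell$. Assume this event. We show that in each part $S$ all but $7f$ ports sit in one cluster, assuming as we may that $p(S)>7f$.

The partition of the terminals is induced by a set $\Pi$ of fewer than $10\ell$ vertices. Delete from $\Gamma[S]$ the edges incident with $\Pi$; there are fewer than $f$. By solidity, every union of the resulting components carries at most $3f$ or at least $p(S)-3f$ ports. Adding components one at a time shows that one carries at least $p(S)-6f>f$ ports. It is not a single vertex of $\Pi$, so its ports sit in one cluster.

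A dead edge has a port outside this main cluster in some faulty part. Hence $f_1=10\ell\cdot7f(d_0+1)$ suffices. □

#### 3.3.2. Hubs

Choose a maximal family of disjoint $1$-expanders in $\Gamma_1$, each with at least $K$ vertices. Let $R$ be the remaining vertices. For $U\subseteq R$, apply Lemma 2.2(a) to $\Gamma_1[U]$. All pieces have fewer than $K$ vertices, so Claim 1 gives $|U|/7\le|\partial U|+2|U|/50$. Therefore

$$
|\partial U|\ge|U|/10\qquad\text{for all }U\subseteq R. \tag{4}
$$

We give every vertex an *access path* of length at most $t=O(\ell)$ to a vertex outside $R$, called its *anchor*. Vertices outside $R$ are their own anchors. For the others we proceed in rounds. If $A$ is the set still unserved, choose a maximal family of edge-disjoint paths of length at most $t$ from distinct vertices of $A$ to the complement of $R$.

This serves at least $|A|/(40t)$ vertices. Otherwise, the remaining set $A'$ has size at least $|A|/2$, and at most $|A'|/20$ edges were used in this round. By (4), balls around $A'$ in the unused edges grow by a constant factor per step while they remain in $R$. They leave $R$ within $t$ steps, contradicting maximality. So $O(\ell^2)$ rounds suffice. Each edge lies on $O(\ell^2)$ access paths, and each anchor serves $O(\ell^2)$ vertices.

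Divide each chosen expander into *hubs* of size in $[K,2K)$. By Lemma 2.2(b), join every two members of each hub by a *hub path* of length at most $L$, with each edge on at most $2KL$ hub paths in total. A member is *good* if fewer than $K/3$ of its hub paths contain a dead edge. Any two good members have alive hub paths to a common third member. The *representative* of a hub is its first good member, or an arbitrary member if none is good. It depends on the percolation.

Form $\Gamma_2$ from $\Gamma_1$ by identifying vertices whose anchors lie in the same hub and discarding loops. By Claim 1, $\Gamma_2$ is a single vertex or is $K/7$-edge-connected.

For a vertex $a$ of $\Gamma_1$, let $E_a$ consist of the edges on its access path and on all hub paths of its anchor's hub. For an edge $e$ of $\Gamma_2$ with ends $a,b$ in $\Gamma_1$, put $E_e=\{e\}\cup E_a\cup E_b$. These sets have size $O(K^2L)$, and each edge of $\Gamma_1$ belongs to $O(K^2L\ell^2)$ of them.

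Call $e$ *usable* if $e$ and the access paths of $a$ and $b$ are alive and both anchors are good. In that case alive edges of $E_e$ join the representatives of its two hubs.

**Claim 3.** *There is $f_2=O(\ell^7)$, independent of $K$, with the following property. If $A$ is a set of edges of $\Gamma_2$ and $\bigcup_{e\in A}E_e$ contains at most $f_1$ dead edges, then at most $f_2$ edges of $A$ are unusable.*

*Proof.* These dead edges meet $O(f_1\ell^2)$ access paths and at most $2f_1KL$ hub paths. Thus at most $12f_1L$ members of the hubs involved are not good. Each is the anchor of $O(\ell^2)$ vertices, and $\Gamma_1$ has bounded degree. The total is $O(f_1L\ell^2)$. □

#### 3.3.3. Detours

Put $g=f_2L+1$ and $Q=36g^2L\ell$. The following claim uses grouping along a spanning tree, as in [7].

**Claim 4.** *For every spanning tree $\mathcal T$ of $\Gamma_2$, one can assign to each edge $e$ of $\Gamma_2$ an edge set $A_{\mathcal T}(e)$ of size at most $gL$ and an edge set $P_{\mathcal T}(e)\subseteq\mathcal T$ such that:*

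*(i) if at most $f_2$ edges of $A_{\mathcal T}(e)$ are unusable, the ends of $e$ are joined by a walk consisting of usable edges of $A_{\mathcal T}(e)$ and edges of $P_{\mathcal T}(e)$;*

*(ii) each edge belongs to at most $8gL\ell$ of the sets $A_{\mathcal T}(e)$ and to at most $Q$ of the sets $P_{\mathcal T}(e)$.*

*Proof.* Proceed in rounds, with $F$ the set of edges not yet treated. Walk around $\mathcal T$, traversing each edge twice, and list the $2|F|$ ends of edges in $F$ at the first visits to their vertices. Divide the list into consecutive groups of size in $[g,2g)$, or use one group if it has fewer than $g$ entries. The portion of the walk spanned by a group is its *segment*. Each tree edge lies in at most two segments.

Regard $F$ as a multigraph on the groups and apply Lemma 2.2(a). At least half of $F$ lies inside the resulting $g$-expanders, and we treat those edges now. A loop receives the trivial path as its detour. Divide the other treated edges into $4g$ matchings. For each matching, apply Lemma 2.2(b) with $r=1$ to $g$ copies of each of its edges. Each such edge $e$ receives $g$ detours, and no edge lies on more than $L$ of them.

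Let $A_{\mathcal T}(e)$ contain the edges of the detours of $e$. Let $P_{\mathcal T}(e)$ contain the segments of all groups they visit. Since $f_2L<g$, under the hypothesis of (i) some detour is entirely usable. Filling in its passages through groups by segments proves (i).

In one round an edge lies on at most $4gL$ detours. A group is therefore visited for at most $8g^2L+g\le9g^2L$ treated edges. There are at most $2\ell$ rounds, which proves (ii). □

*Proof of Theorem 3.6.* Take the paths $P_{xy}$ from (G3). Replace each passage through a part by a path in the multigraph on its ports. This gives a walk in $\Gamma_1$ between the ports $x$ and $y$, and hence a walk in $\Gamma_2$. Let $R_0$ be the edge set of the latter. An edge is used only if $P_{xy}$ visits one of at most $K$ specified vertices. So, for a uniformly random pair $(x,y)$, each edge lies in $R_0$ with probability at most $p_0=O(K\ell/k)$.

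If $\Gamma_2$ is a single vertex, $R_0$ is empty and the following recursion is omitted. Otherwise (G4) gives $K/14=4Q$ edge-disjoint spanning trees. Choose $\mathcal T_1,\mathcal T_2,\dots$ independently and uniformly among them, and put
$$
R_i=\bigcup_{e\in R_{i-1}}P_{\mathcal T_i}(e),\qquad
A=\bigcup_{i\ge1}\ \bigcup_{e\in R_{i-1}}A_{\mathcal T_i}(e).
$$
A fixed edge $e'$ lies in at most one of the trees, so Claim 4(ii) gives
$$
\sum_e\Pr\big(e'\in P_{\mathcal T_i}(e)\big)\le Q/(4Q)=1/4.
$$
Since $\mathcal T_i$ is independent of $R_{i-1}$, induction yields $\Pr(e'\in R_i)\le4^{-i}p_0$. In particular, for every pair $(x,y)$, almost surely some $R_i$ is empty. Moreover, each edge lies in $A$ with probability $O(gL\ell\,p_0)$.

Let $W_{xy}$ consist of $x$, $y$ and the regions of the edges in
$$
E^*=E_x\cup E_y\cup\bigcup_{e\in A}E_e.
$$
For a uniformly random pair, a given vertex of $\Gamma$ lies in $W_{xy}$ with probability
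$$
O\big(K\cdot K^2L\ell^2\cdot(1/k+gL\ell\,p_0)\big)=O(\ell^{116}/k).
$$
Choose the trees independently for all $k^2$ pairs. By a Chernoff bound, there is an outcome in which all recursions terminate and (b) holds. Fix it.

For (a), the case $x=y$ is immediate. Otherwise apply Claims 2 and 3 to each of the $O(Qn)$ sets $A_{\mathcal T}(e)$, and Claim 2 to $E_x\cup E_y$. The choice of $T$ permits this. With probability at least $1/2$, each of the former sets has at most $f_2$ unusable edges, and $E_x\cup E_y$ has no dead edge.

On this event, we claim that for each $e\in R_i$ the representatives of the ends of $e$ are joined by alive edges of $E^*$. This is vacuous when $R_i$ is empty, and Claim 4(i) carries it from $R_i$ to $R_{i-1}$. It therefore holds for $R_0$. The ports $x$ and $y$ are joined to the representatives of their hubs within $E_x$ and $E_y$. Hence alive edges of $E^*$ join $x$ to $y$, and their regions contain an open path inside $W_{xy}$. □

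## 4. Results

### 4.1. Tractability

Our algorithm restricts inference to a neighborhood of the query, an approach known as localized partial evaluation [11]. The neighborhood is a horizon in the family graph. We bound the error by disagreement percolation [3], in its random-cluster form [24].

Fix the evidence and an unobserved variable $h$. Let $\phi_v$ be the CPT of $v$ with the observed values substituted, and let $\mu\propto\prod_v\phi_v$ be the posterior. Let $U$ be the horizon of $h$ in $\Gamma(G)$ at rate $1/B$ and threshold $\theta$. Let $\mu_U\propto\prod_{v\in U}\phi_v$, on the same variables.

**Lemma 4.1.** *The marginals of $h$ under $\mu$ and $\mu_U$ have total variation distance at most $4n\theta$.*

*Proof.* Write $\phi_v=m_v+(\phi_v-m_v)$, where $m_v$ is the least entry of the CPT. Expanding the product gives each factor a status: *dropped* for the first summand and *kept* for the second. Given all values and all other statuses, a factor is dropped with probability $m_v/\phi_v\ge1/B$. For $\mu_U$ the same holds inside $U$, and all other factors are dropped.

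We couple the two extended distributions. First sample the statuses outside $U$ in both, and mark these vertices as explored and *active*. While an unexplored vertex $v$ has an active neighbor, explore it as follows. Draw an independent uniform $\xi_v\in[0,1]$. In each copy, drop $v$ if $\xi_v$ is at most its conditional probability of being dropped, given the statuses revealed in that copy. Make $v$ active if $\xi_v>1/B$. Otherwise it is dropped in both copies.

At the end, unexplored factors share no variables with active ones, and all remaining factors are constant. The variables outside active families thus have the same conditional law in both copies. We can make the copies agree at $h$ unless $h$ belongs to an active family.

Regard $v$ as open when $\xi_v>1/B$, drawing the missing $\xi_v$ independently. Disagreement requires a path from $h$ to a vertex outside $U$ whose interior vertices are open and lie in $U\setminus\{h\}$. Given the states in $U\setminus\{h\}$, both ends of such a path are open with probability at least $1/4$. Lemma 3.3 completes the proof. □

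**Theorem 4.2.** *For networks on a bounded-degree DAG $G$ with $n$ nodes, RA-CPROB can be solved deterministically in time $(qw)^{O(w)}\,\mathrm{poly}(|\mathcal B|,\log(1/\epsilon))$, where*
$$
w=O\big((\tau(G,\delta)+1)\log(1/\delta)\big),\qquad
\delta=\frac{c}{B\log(nqB/\epsilon)},
$$
*and $c>0$ is a constant.*

*Proof.* By the chain rule, $\Pr(\mathbf h\mid\mathbf e)$ is a product of at most $n$ single-variable posteriors. A variable occurs in at most $\Delta+1$ tables, so each posterior is at least $a=1/(qB^{\Delta+1})$. Apply Lemma 4.1 with $\theta=a\epsilon/(16n^2)$. Each term has relative error at most $\epsilon/(4n)$, so the product has relative error less than $\epsilon$.

By Lemmas 3.3 and 3.5(b) and inequality (1), every set $U$ that occurs while growing a horizon has tree-width $O(w)$. Adding one candidate vertex increases this by at most one. Tree decompositions of width $O(w)$ can be found in time $2^{O(w)}\mathrm{poly}(n)$ [27]. The required connection probabilities are computed exactly by dynamic programming over the open vertices of each bag and their partitions into clusters [1], with $w^{O(w)}$ states per bag. Finally, by (1), the marginal under $\mu_U$ is computed by variable elimination with tables of size $q^{O(w)}$ [21]. □

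### 4.2. Intractability

We next construct hard networks over a prescribed DAG $G$. Fix $\delta\le1/2$ and an integer $1\le t\le\ell$, and assume that $\tau(G,\delta)$ exceeds a sufficiently large constant. By (1), Lemma 3.5(a) and Theorem 3.6, the family graph has wires for a set $X$ of size $k=\Omega(\tau(G,\delta))$. Each connects its ends with probability at least $1/2$ at rate $\delta_1=\delta/(8\ell^{91})$. These wires are the advice for our reduction.

**Placing the instance.** Let $J$ be a graph from Fact 2.1, with edge set $E$ and
$$N\le k/(n^{1/t}\ell^{120})$$
vertices. Assign each vertex $i$ an independent uniform $x_i\in X$. Orient the edges arbitrarily and give $e=ij$ the wire $W_e=W_{x_ix_j}$.

Divide $E$ into $2D$ matchings. Within a matching the wires are independent, so a given node lies in at least $2t$ of them with probability at most $(N\ell^{120}/k)^{2t}\le n^{-2}$. With probability at least $1-2D/n$, every node lies in at most $\kappa=4Dt$ wires. Assume this from now on.

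**The factors.** All bits take values in $\{-1,1\}$. Node $x_i$ stores a bit $s_i$. Each node $u\in\bigcup_{v\in W_e}F_v$ stores a bit $\sigma_{e,u}$. Thus a node stores $O(\kappa)$ bits. On the family of $v$, define
$$
\phi_v=1+\lambda\cdot\mathbf 1\big[\sigma_{e,\cdot}\text{ is constant on }F_v\text{ for every }e\text{ with }v\in W_e\big].
$$
Let $\nu\propto\prod_v\phi_v$. For each edge $e=ij$, define two *coupling factors*, each depending on a single node:
$$
1+\zeta s_i\sigma_{e,x_i}\qquad\text{and}\qquad1-\zeta s_j\sigma_{e,x_j}.
$$
Choose the rational constant $\zeta\in(0,1)$ so that $\Lambda=(1+\zeta^2)/(1-\zeta^2)$ satisfies $\gamma_0\log\Lambda>6D$. Put $r=\lceil\Lambda^\kappa\rceil$ and $\lambda=\lceil2^{\kappa\Delta}r/\delta_1\rceil$. Let $Z$ be the expectation under $\nu$ of the product of all coupling factors.

**Lemma 4.3.** $\ \big|\log Z-|E|\log(1-\zeta^2)-\mathrm{maxcut}(J)\log\Lambda\big|\le2DN.$

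*Proof.* We use the Edwards–Sokal expansion [13]. Expand $\prod_v\phi_v$, and call $v$ open when its second summand is selected. An open set $\omega$ has probability proportional to $\lambda^{|\omega|}$ times the number of assignments satisfying its equalities. Opening one node imposes at most $\kappa\Delta$ equalities. Its conditional probability of being closed is therefore at most $2^{\kappa\Delta}/\lambda\le\delta_1/r$.

Call $e=ij$ *broken* if the equalities do not force $\sigma_{e,x_i}=\sigma_{e,x_j}$. This is a decreasing event that depends only on $\omega\cap W_e$, and it is excluded by an open path from $x_i$ to $x_j$ in $W_e$. By (2), under independent percolation at rate $\delta_1/r$ it has probability at most $1-2^{-1/r}\le\Lambda^{-\kappa}$. Let $b$ be the number of broken edges. Stochastic domination and Finner's inequality give
$$
\mathbb E\Lambda^{b}\le2^{|E|/\kappa}\le2^{DN}.
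$$
By Jensen's inequality, $\mathbb E\Lambda^{-b}\ge2^{-DN}$.

Given $\omega$, the bits $s$ are uniform, and the bits of different wires are independent of each other and of $s$. Averaged over the bits of $e=ij$, the product of its coupling factors is $1$ if $e$ is broken and $1-\zeta^2s_is_j$ otherwise. These values differ by a factor of at most $\Lambda$. So $Z$ is within a factor $2^{DN}$ of
$$
\mathbb E_s\prod_{ij\in E}(1-\zeta^2s_is_j)=(1-\zeta^2)^{|E|}\,\mathbb E_s\Lambda^{\mathrm{cut}(s)}.
$$
The last expectation is within a factor $2^N$ of $\Lambda^{\mathrm{maxcut}(J)}$. □

**The networks.** List the coupling factors as $\psi_1,\dots,\psi_{2|E|}$, and let $\nu_j\propto\nu\,\psi_1\cdots\psi_j$. After rescaling, $\nu_j\propto\prod_v\Phi_v$, where $\Phi_v$ depends on the bits in $F_v$ and takes values in $[1,R]$ for some $R=2^{O(\kappa)}\lambda$.

We realize $\nu_j$ as a posterior in a network $\mathcal B_j$ over $G$. Put $a=1/(8R)$. The value of node $v$ consists of its bits, drawn uniformly and independently of its parents, and a flag. Given the bits in $F_v$, the flag is set with probability
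$$
p_v=\frac{2a\Phi_v-a}{1/2-a}\in[a,1/2].
$$
Give $v$ a binary leaf that is true with probability $1/2$ if the flag is set and with probability $a$ otherwise. The evidence $\mathbf e$ says that all these leaves are true. Summing out the flag of $v$ gives the factor $a+(1/2-a)p_v=2a\Phi_v$. So the posterior of the bits is exactly $\nu_j$. The cardinalities are $2^{O(\kappa)}$, and the local variance bound is at most $8R$.

**Theorem 4.4.** *For every $\Delta$ there are constants $C$ and $\epsilon_0>0$ with the following property. Let $G$ be any DAG with $n$ nodes and degree at most $\Delta$, let $\delta\le1/2$, and let $1\le t\le\ell$ be an integer. Suppose that a circuit of size $S$ solves AA-CPROB, with error $\epsilon_0$ and one binary hypothesis variable, for networks over $G$ of encoding length at most $(n\log(1/\delta))^C$ with*
$$
q\le2^{Ct}\qquad\text{and}\qquad B\le2^{Ct}\ell^C/\delta.
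$$
*Then satisfiability of 3CNF formulas with at most $\tau(G,\delta)/(n^{1/t}\ell^C)$ clauses has circuits of size $S\cdot\mathrm{poly}(n,\log(1/\delta))$.*

*Proof.* The statement is vacuous if $\tau(G,\delta)<\ell^C$. Otherwise, for large enough $C$, Fact 2.1 gives a graph $J$ to which the construction applies, and the networks $\mathcal B_j$ obey the stated bounds. We have
$$
Z=\prod_{j=1}^{2|E|}\mathbb E_{\nu_{j-1}}\psi_j.
$$
The $j$th term equals $1-\zeta+2\zeta P_j$, where $P_j$ is the probability under $\nu_{j-1}$ that $\psi_j=1+\zeta$. This event depends on one node. In $\mathcal B_{j-1}$, give that node a second binary leaf, which is true with probability $2/3$ if the event holds and $1/3$ otherwise. Its posterior probability of being true is $(1+P_j)/3$.

With $\epsilon_0=(1-\zeta)/12$, one query estimates the $j$th term within $(1-\zeta)/2$, and hence within a factor two. There are at most $DN$ terms. By Lemma 4.3, we obtain $\mathrm{maxcut}(J)\log\Lambda$ within $3DN$. Since $\gamma_0\log\Lambda>6D$, this distinguishes the two cases of Fact 2.1.

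The advice has polynomial size, and the only randomness is in the choice of the $x_i$. Repetition and fixing the random choices give a deterministic circuit with polynomial overhead. □

### 4.3. Overview

Two choices of $t$ are of particular interest. For $t=\lceil\log n/\log\log n\rceil$, we have $2^{Ct}=n^{o(1)}$ and $n^{1/t}\le\log n$. This gives the lower bound stated in the introduction. For constant $t$, the cardinalities are constant. Table 1 collects the results.

| Local variance bound | Cardinality | Time over $G$ | Source |
|---|---|---|---|
| $c/(\delta\log n)$ | $n^{O(1)}$ | at most $2^{O((\tau+1)\log^2n)}$ | Theorem 4.2 |
| $n^{O(1/\log\log n)}/\delta$ | $n^{O(1/\log\log n)}$ | at least $2^{\tau/(\log n)^{O(1)}}/n^{O(1)}$ | Theorem 4.4 |
| $(\log n)^{O(1)}/\delta$ | constant depending on $\gamma$ | at least $2^{\tau/n^{\gamma}}/n^{O(1)}$ | Theorem 4.4 |

Table 1: Bounds for any bounded-degree DAG $G$. Here $\tau=\tau(G,\delta)$, the numbers $1/\delta$ and $1/\epsilon$ are at most polynomial in $n$, and $\gamma>0$ is any constant. The lower bounds assume the non-uniform ETH and hold for constant absolute error.

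For a class $\mathcal G$ of DAGs, define
$$
\beta^*(\mathcal G)=\sup\big\{\beta\ge0:\ \tau(G,n^{-\beta})\le(\log n)^{O(1)}\text{ for the graphs }G\in\mathcal G\big\},
$$
where $n$ is the number of nodes of $G$.

**Corollary 4.5.** *Let $\mathcal G$ be any class of DAGs of bounded degree. Consider networks over its members with local variance bound $n^\beta$, where $\beta>0$.*

*(a) If $\beta<\beta^*(\mathcal G)$, then RA-CPROB with $q,1/\epsilon\le n^{O(1)}$ is solvable in deterministic quasi-polynomial time.*

*(b) If $\beta>\beta^*(\mathcal G)$, then, under the non-uniform ETH, AA-CPROB has no randomized quasi-polynomial algorithm. This holds even for constant $\epsilon$, one binary hypothesis variable, and $q=n^{o(1)}$.*

*Proof.* Choose $\beta'$ strictly between $\beta$ and $\beta^*(\mathcal G)$.

In case (a), the rate in Theorem 4.2 exceeds $n^{-\beta'}$ for large $n$. By monotonicity of $\tau$, the width $w$ is polylogarithmic.

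In case (b), apply Theorem 4.4 with $\delta=n^{-\beta'}$ and $t=\lceil\log n/\log\log n\rceil$. The local variance bound is $n^{\beta'+o(1)}\le n^\beta$. Along an infinite sequence of graphs in $\mathcal G$, the number $m$ of clauses that can be encoded exceeds every fixed power of $\log n$. A quasi-polynomial algorithm would give circuits of size $2^{o(m)}$ for these values of $m$. □

In Example 1 the threshold is $\beta^*=a$, so every value in $(0,1)$ occurs. For $\delta\le1/(2n)$, no node is closed with probability at least $1/2$, and $\tau$ is within a factor two of the ordinary tree-width of the moralization. Thus, for $\beta>1$, polylogarithmic tree-width is itself necessary and sufficient for quasi-polynomial approximation, under the same hypothesis.

## 5. Conclusion

We have shown that, on every bounded-degree graph, the cost of approximate inference with local variance bound $B$ is exponential in the tree-width that remains when each table is discarded with probability about $1/B$. The bounds are close enough to determine the threshold for quasi-polynomial time in every graph class. They also show that, at this precision, randomization gives no advantage.

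The result has several limitations. The lower bound is non-uniform and uses observation leaves, and we have not optimized its large powers of $\log n$. It gives no information for constant $B$, and it does not separate polynomial from quasi-polynomial time. The factor $n^{o(1)}$ in $B$ arises because a node may carry about $\log n/\log\log n$ wires. A routing theorem with constant overlap would reduce this factor to a polylogarithmic one. Graphs of unbounded degree remain open.
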